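# The value of a finite memory for generalization in a linear model of complementary learning systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stored experiences help a learner to generalize, but storage is finite. Sun et al. showed that, in a teacher-student model, replay from a notebook of examples can outperform optimal online learning. Here we ask what a learner of any design can achieve with a given number of bits. We study their linear teacher, with isotropic Gaussian inputs and weights and nonzero Gaussian noise. The learner sees $\alpha N$ examples in $N$ dimensions once, may compute without limit, and retains $\beta N^2$ bits between examples. We prove three results as $N\to\infty$ at fixed $\alpha$ and signal-to-noise ratio. For small $\beta$, the best learner improves on the optimal online student by an amount of order exactly $\beta$. For large $\beta$, its error exceeds the Bayes error by $2^{-2\beta/\kappa}$, up to polynomial factors in $\beta$, where $\kappa=\alpha-\alpha^2/2$ for $\alpha\le1$ and $\kappa=1/2$ otherwise. At every budget, an arbitrarily small increase in $\beta$ allows a complementary system to match any learner. This system pairs a notebook that records only inputs with a small, linear, error-correcting student.

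## INTRODUCTION

An experience can shape behavior immediately, by changing what has been learned, or later, by being remembered and reconsidered. Complementary learning systems theory assigns these roles to a slowly learning neocortex and a rapidly storing hippocampus [1]. A normative version of the theory should say how much the second system contributes in return for the storage it occupies.

Sun et al. [2] posed this problem in a solvable form. A student learns from a noisy linear teacher, and a notebook stores examples for replay. They derived the learning curve of the online student with the best learning rate schedule. Using known solutions for batch learning [3,4], they then found that replay does better when it stops before overfitting sets in. Their comparison covers three particular designs and assigns no cost to storage.

Two lines of work address limited memory. The first analyzes restricted families of learners, such as Bayesian online rules [5], mini-batch procedures that retain only marginal distributions [6], and structured regularizers for continual learning [7]. The second proves lower bounds for arbitrary learners. Sharan, Sidford and Valiant [8] showed that almost noiseless regression to accuracy $\epsilon$ with $N^2/4$ bits needs $\Omega(N\log\log(1/\epsilon))$ examples. A recent preprint [9] obtains $\Omega_A(N\log(1/\epsilon))$ for noiseless data and $AN^2$ bits. Quadratic memory is also needed to fit certain training sets [10]. These bounds concern orders of growth, and they do not resolve the constant-factor difference between online and batch learning that appears in [2].

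Here we quantify that difference as a function of memory size, without assuming anything about what the memory contains. We determine the order of the benefit from a small memory and the exact exponent at which a large memory approaches the Bayes limit. We also show that a division into notebook and student is asymptotically optimal among all architectures for this teacher.

## RESULTS

### Formalizing a finite memory

We use the teacher of [2]. Its weights are $\bar w\sim\mathcal N(0,\sigma_w^2I_N)$, and it generates $P=\lfloor\alpha N\rfloor$ examples

$$y_t=\bar w\cdot x_t+\epsilon_t,\qquad x_t\sim\mathcal N(0,I_N/N),\qquad \epsilon_t\sim\mathcal N(0,\sigma^2),$$

with all inputs and noises independent. Here $\sigma_w^2=\mathcal S/(1+\mathcal S)$ and $\sigma^2=1/(1+\mathcal S)$. Throughout, the load $\alpha>0$ and the signal-to-noise ratio $0<\mathcal S<\infty$ are fixed and known. The letters $c,C$ denote positive constants that depend only on these two parameters.

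A *learner with budget $\beta$* has a state $s_t$ of at most $\beta N^2$ bits. The state $s_t$ is any measurable function of $t$, $s_{t-1}$, $(x_t,y_t)$, and a freely available random seed that is independent of the teacher and data. The prediction for a new input is any measurable function of that input, $s_P$ and the seed. The generalization error $E_g$ is the mean squared error on a new example, averaged over all randomness.

Let $\mathcal E_N(\beta)$ be the infimum of $E_g$ over these learners, and put

$$\mathcal E_-(\beta)=\liminf_{N\to\infty}\mathcal E_N(\beta),\qquad \mathcal E_+(\beta)=\limsup_{N\to\infty}\mathcal E_N(\beta).$$

The definition permits unlimited replay of whatever has been retained. Its scale is that of a Hebbian notebook with order $N$ units and a fixed number of bits per synapse.

Two benchmarks from [2] frame the problem. The optimal online student has error $E_{\rm on}=\sigma^2+e(\alpha)$, where

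$$e'=-f(e),\qquad f(e)=\frac{e^2}{\sigma^2+e},\qquad e(0)=\sigma_w^2. \tag{1}$$

This is their Supplementary Eq. 41. With unlimited memory, the best possible error converges to

$$E_{\rm Bayes}=\sigma^2+\sigma_w^2\int\frac{\rho^{\rm MP}(\lambda)}{1+\mathcal S\lambda}\,d\lambda,$$

where $\rho^{\rm MP}$ is the Marchenko–Pastur law at load $\alpha$.

### Small memories pay in proportion to their size

**Theorem 1.** *For $0<\beta\le\alpha$,*

$$E_{\rm on}-C\beta\ \le\ \mathcal E_-(\beta)\ \le\ \mathcal E_+(\beta)\ \le\ E_{\rm on}-c\beta .$$

The upper bound uses a notebook that stores only the signs of the first $\lfloor\beta N/2\rfloor$ input vectors. The lower bound shows that no other use of the bits improves this gain by more than a constant factor. It applies to prioritized replay, low-rank sketches, generative replay and any other scheme within the budget.

### Large memories approach the Bayes limit exponentially

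Define

$$\kappa(\alpha)=\begin{cases}\alpha-\alpha^2/2,&\alpha\le1,\\ 1/2,&\alpha>1.\end{cases}$$

To leading order, $\kappa(\alpha)N^2$ is the number of degrees of freedom in the input correlation matrix $\sum_t x_tx_t^T$.

**Theorem 2.** *There is $\beta_0=\beta_0(\alpha,\mathcal S)$ such that, for $\beta\ge\beta_0$,*

$$c\,\beta^{-1}\,2^{-2\beta/\kappa(\alpha)}\ \le\ \mathcal E_-(\beta)-E_{\rm Bayes}\ \le\ \mathcal E_+(\beta)-E_{\rm Bayes}\ \le\ C\,\beta^{2}\,2^{-2\beta/\kappa(\alpha)} .$$

Each additional bit per degree of freedom thus divides the excess error by four, on the exponential scale. Since more memory cannot hurt, Theorems 1 and 2 place the optimal error strictly between $E_{\rm Bayes}$ and $E_{\rm on}$ for every $\beta>0$. They also show that some finite budget outperforms the optimally stopped replay of [2], even when that policy has perfect recall (Supplementary Material 5.3).

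### A complementary architecture is optimal at every budget

Call a learner *complementary* if its state has two parts.

- A **notebook** is updated from its previous state, the current input and the seed. It never sees outputs or student weights.
- A **student** stores $N$ weights with $O(\log N)$ bits each. Starting from zero, it follows
$$w_t=\operatorname{round}\big(w_{t-1}+k_t\,(y_t-w_{t-1}\cdot x_t)\big), \tag{2}$$
where the gain vector $k_t$ depends only on $t$, the notebook, the current input and the seed.

The prediction is $w_P\cdot x$, or zero if a register has overflowed.

**Theorem 3.** *Let $0<\beta<\beta'$. For every sequence of learners with budget $\beta$ and errors $E_g$, there is a sequence of complementary learners with budget $\beta'$, for large $N$, whose errors $E_g'$ satisfy $\limsup_{N\to\infty}(E_g'-E_g)\le0$.*

Almost all of the storage can therefore be devoted to inputs. The notebook tells the student which directions remain uncertain, and the student carries everything that is retained from the outputs.

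### Forgetting averages the posterior covariance

The lower bounds and Theorem 3 come from one reduction. A learner that forgets part of its history is left with a mixture of the posteriors it might have had. We show that a few samples from the hidden component make any well-conditioned mixture of centered Gaussians nearly Gaussian (Supplementary Material 1). After receiving a negligible amount of extra information, an arbitrary learner then has an approximately Gaussian posterior. New examples update its covariance by the Kalman rule, and forgetting replaces the covariance by its conditional expectation (Supplementary Material 2). What remains is a problem about compressing a random matrix.

## DISCUSSION

These results extend the normative comparison of Sun et al. from three designs to all learners with a given storage budget. They also single out the inputs as the expensive part of memory. A notebook of inputs reveals anisotropy in the student's uncertainty, and a small memory can reveal only an amount of squared anisotropy proportional to its size.

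Several ingredients have precedents. Conditioning on a few samples to remove dependence is the pinning method [11,12]. Testing a score function for linearity through sums of independent copies is familiar from entropic central limit theorems [13]. Posterior replicas were used for memory lower bounds in noiseless regression in [14]. Controlling an adaptively chosen statistic by mutual information follows [15]. Our large-memory learner is a square-root information filter [20] with dithered quantization [21]. To our knowledge, Lemma 1 and the three theorems are new.

We have not matched the constants in Theorem 1 or the polynomial factors in Theorem 2, and we have not shown that $\mathcal E_-=\mathcal E_+$. Noiseless, nonlinear and changing teachers lie outside the proofs. The constructions are not claimed to be biologically plausible or computationally efficient. Finally, the objective is generalization alone. An animal that must also recall particular outcomes has a separate reason to store them.

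## METHODS

**Conventions.** Input matrices have examples as rows. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and measure information in nats. Terms $o(\cdot)$ refer to $N\to\infty$ with all other parameters fixed, uniformly over learners. For lower bounds we condition on the seed, so the learner is deterministic.

**Error correction.** For a covariance $\Sigma$ and inputs $X$, put

$$U(\Sigma,X)=(\Sigma^{-1}+X^TX/\sigma^2)^{-1},\qquad K_\Sigma=\Sigma X^T(\sigma^2I+X\Sigma X^T)^{-1}.$$

Completing the square gives, for every gain matrix $K$,

$$(I-KX)\Sigma(I-KX)^T+\sigma^2KK^T=U(\Sigma,X)+(K-K_\Sigma)(\sigma^2I+X\Sigma X^T)(K-K_\Sigma)^T. \tag{3}$$

The left side is the second moment of the weight error after a correction with gain $K$, if that moment was $\Sigma$ beforehand. It is affine and increasing in $\Sigma$.

**Standard inequalities.**

- **(F1)** If $\varphi$ is Gaussian with covariance at most $I$, then $W_2(p,\varphi)^2\le2\,\mathrm{KL}(p\|\varphi)$ [16] and $\mathrm{KL}(p\|\varphi)\le\frac12\mathbb E_p|\nabla\ln(p/\varphi)|^2$ [17]. Here $W_2$ is the quadratic Wasserstein distance.
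- **(F2)** If $\mathbb E\,e^{F(a,Z)}\le1$ for each fixed $a$, then $\mathbb E F(A,Z)\le I(A;Z)$. This is a form of the Donsker–Varadhan inequality.
- **(F3)** A matrix of at most $P$ inputs has norm above $R=2+\sqrt\alpha$ with probability at most $e^{-N/2}$ [18]. A matrix with $N$ columns, at most $(\alpha+1)N$ rows, and independent centered entries bounded by $\rho/\sqrt N$ has norm above $C\rho$ with probability at most $2e^{-N}$ [19].

## REFERENCES

1. McClelland, J. L., McNaughton, B. L. & O'Reilly, R. C. Why there are complementary learning systems in the hippocampus and neocortex. *Psychol. Rev.* **102**, 419–457 (1995).
2. Sun, W., Advani, M., Spruston, N., Saxe, A. & Fitzgerald, J. E. Organizing memories for generalization in complementary learning systems. *Nat. Neurosci.* **26**, 1438–1448 (2023). Equation numbers refer to the preprint.
3. Krogh, A. & Hertz, J. A. Generalization in a linear perceptron in the presence of noise. *J. Phys. A* **25**, 1135–1147 (1992).
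4. Advani, M. S., Saxe, A. M. & Sompolinsky, H. High-dimensional dynamics of generalization error in neural networks. *Neural Netw.* **132**, 428–446 (2020).
5. Opper, M. A Bayesian approach to on-line learning. In *On-line Learning in Neural Networks* (Cambridge University Press, 1998).
6. Manoel, A., Krzakala, F., Tramel, E. W. & Zdeborová, L. Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. arXiv:1706.00705 (2017).
7. Li, H., Wu, J. & Braverman, V. Memory-statistics tradeoff in continual learning with structural regularization. Preprint (2025).
8. Sharan, V., Sidford, A. & Valiant, G. Memory-sample tradeoffs for linear regression with small error. *STOC*, 890–901 (2019).
9. OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math (2026).
10. Dagan, Y., Kur, G. & Shamir, O. Space lower bounds for linear prediction in the streaming model. *COLT* (2019).
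11. Montanari, A. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* **19**, 385–403 (2008).
12. Raghavendra, P. & Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA* (2012).
13. Johnson, O. & Barron, A. Fisher information inequalities and the central limit theorem. *Probab. Theory Relat. Fields* **129**, 391–409 (2004).
14. OpenAI. Posterior replicas and conditional information in Gaussian regression. Preprint, github.com/openai/math (2026).
15. Russo, D. & Zou, J. Controlling bias in adaptive data analysis using information theory. *AISTATS* (2016).
16. Talagrand, M. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6**, 587–600 (1996).
17. Gross, L. Logarithmic Sobolev inequalities. *Am. J. Math.* **97**, 1061–1083 (1975).
18. Davidson, K. R. & Szarek, S. J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I (2001).
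19. Vershynin, R. *High-Dimensional Probability*, Theorem 4.4.5 (Cambridge University Press, 2018).
20. Bierman, G. J. *Factorization Methods for Discrete Sequential Estimation* (Academic Press, 1977).
21. Gray, R. M. & Stockham, T. G. Dithered quantizers. *IEEE Trans. Inf. Theory* **39**, 805–812 (1993).
22. Harsha, P., Jain, R., McAllester, D. & Radhakrishnan, J. The communication complexity of correlation. *IEEE Trans. Inf. Theory* **56**, 438–449 (2010).

# Supplementary Material

## 1 A few samples make a Gaussian mixture nearly Gaussian

**Lemma 1.** *Let $F$ be any random variable and $\Sigma$ a random matrix with $2\tau I\preceq\Sigma\preceq I$. Given $(F,\Sigma)$, draw independently $v\sim\mathcal N(0,\Sigma)$ and $u_1,u_2,\ldots\sim\mathcal N(0,\Sigma-\tau I)$. Put $G_k=(F,u_1,\ldots,u_k)$. For every integer $J\ge1$ there is $1\le k\le J$ such that*

$$\mathbb E\,\mathrm{KL}\big(P_{v|G_k}\,\big\|\,\mathcal N(0,\mathbb E[\Sigma\mid G_k])\big)\le\frac{9N}{\tau^2J}.$$

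*Proof.* The negative gradient of the log density of $P_{v|G_k}$ is

$$\psi_k(v)=\mathbb E[\Sigma^{-1}v\mid G_k,v].$$

This is a martingale in $k$, with second moment at most $\mathbb E\operatorname{tr}\Sigma^{-1}\le N/(2\tau)$. Hence some $0\le k<J$ satisfies

$$\eta:=\mathbb E|\psi_{k+1}(v)-\psi_k(v)|^2\le\frac{N}{2\tau J}.$$

Write $\psi=\psi_k$. We show that it is nearly linear.

*Additivity.* Let $v_1,v_2$ be conditionally independent copies of $v$, and put $\Theta=\mathbb E[\Sigma^{-1}\mid G_k,v_1,v_2]$. We can realize $v_2$ as $u_{k+1}+\sqrt\tau z$, with $z$ an independent standard Gaussian. Then $\Theta v_1$ is the conditional expectation of $\psi_{k+1}(v_1)$ given $(G_k,v_1,v_2)$, so

$$\mathbb E|\Theta v_1-\psi(v_1)|^2\le\eta.$$

The same bound holds for $v_2$. It also holds for $v_+$, where $v_\pm=(v_1\pm v_2)/\sqrt2$, because $(v_+,v_-)$ has the same conditional law as $(v_1,v_2)$ and generates the same $\sigma$-field. The triangle inequality gives

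$$\mathbb E\Big|\psi(v_+)-\frac{\psi(v_1)+\psi(v_2)}{\sqrt2}\Big|^2\le(1+\sqrt2)^2\eta\le6\eta. \tag{4}$$

*Linearity within each component.* Condition on $(\Sigma,G_k)$ and expand $\psi$ in Hermite polynomials of $\Sigma^{-1/2}v$. Only odd degrees occur, since $\psi$ is odd. Degree $n$ contributes its squared norm times $2(1-2^{(1-n)/2})$ to the left side of (4), and this factor is at least one for $n\ge3$. The linear part $Av$, with $A=A(\Sigma,G_k)$, therefore satisfies

$$\mathbb E|\psi(v)-Av|^2\le6\eta .$$

*One more sample reveals the slope.* Define the $G_{k+1}$-measurable matrix

$$\hat A=\tau^{-1/2}\,\mathbb E_z\big[\psi(u_{k+1}+\sqrt\tau z)\,z^T\big].$$

Bessel's inequality in $z$ gives $\tau\,\mathbb E\|\hat A-A\|_F^2\le6\eta$. Given $(\Sigma,G_k)$, the vector $v$ is independent of $u_{k+1}$ and has covariance at most $I$. Thus $\mathbb E|(\hat A-A)v|^2\le6\eta/\tau$, and

$$\mathbb E|\psi_{k+1}(v)-\hat Av|^2\le\big(1+\sqrt6+\sqrt{6/\tau}\big)^2\eta\le36\eta/\tau .$$

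Put $\bar\Sigma=\mathbb E[\Sigma\mid G_{k+1}]$. Since $\mathbb E[\psi_{k+1}(v)v^T\mid G_{k+1}]=I$, the best linear approximation to $\psi_{k+1}(v)$ given $G_{k+1}$ is $\bar\Sigma^{-1}v$. It does at least as well as $\hat Av$. The second inequality in (F1) now bounds the expected divergence at index $k+1$ by $18\eta/\tau$. ∎

## 2 Reducing an arbitrary learner to a covariance recursion

Fix $T$ and block boundaries $0=t_0<\cdots<t_T=P$. Let $X_j,Y_j$ be the inputs and outputs of block $j$. Define $\tau$ by $1/(2\tau)=1/\sigma_w^2+TR^2/\sigma^2$.

**Proposition 2.** *For every deterministic learner with budget $\beta$, there are variables $G_j$ and matrices $\Sigma_j=\Sigma_j(G_j)$ with the following properties. The variable $G_0$ is constant and $\Sigma_0=\sigma_w^2I$. Each $G_j$ is generated from the first $j$ blocks and independent randomness. With*

$$\Sigma_j^+=\begin{cases}U(\Sigma_{j-1},X_j),&\|X_j\|\le R,\\ \Sigma_{j-1},&\text{otherwise},\end{cases}$$

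*we have*

$$\Sigma_j=\mathbb E[\Sigma_j^+\mid G_j], \tag{5}$$

$$I(G_j;\,G_{j-1},X_j)\le\beta N^2\ln2+o(N^2), \tag{6}$$

$$E_g\ge\sigma^2+\mathbb E\operatorname{tr}\Sigma_T/N-o(1). \tag{7}$$

*All the matrices $\Sigma_j$ and $\Sigma_j^+$ lie between $2\tau I$ and $I$.*

*Proof.* Given $G_{j-1}$, put $Z_j=(G_{j-1},X_j,Y_j)$. Let $m_j$ be $\mathbb E[\bar w\mid Z_j]$ rounded to the grid $N^{-1}\mathbb Z^N$. Apply Lemma 1 with $F=(s_{t_j},m_j)$, $\Sigma=\Sigma_j^+$ and $J=\lceil\sqrt N\rceil$. Let $W_j$ be the resulting list of $k\le J$ samples, drawn with fresh randomness. Set

$$G_j=(s_{t_j},m_j,W_j),$$

and define $\Sigma_j$ by (5). The spectral bounds follow by induction, because each block adds at most $R^2/\sigma^2$ to the largest precision.

The entropy of $s_{t_j}$ is at most $\beta N^2\ln2$. The entropy of $m_j$ is $O(N\ln N)$, since $\mathbb E|m_j|^2=O(N)$. The conditional density of $W_j$ is at most $\tau^{-kN/2}$ times the standard Gaussian density, so $W_j$ adds at most $\frac12kN\ln(1/\tau)=O(N^{3/2})$ nats. This proves (6).

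Next we show by induction, starting from $m_0=0$, that

$$\Delta_j:=\mathbb E\,\mathrm{KL}\big(P_{\bar w|G_j}\,\|\,\mathcal N(m_j,\Sigma_j)\big)=o(N).$$

*Observing a block.* Given $\bar w$, block $j$ is independent of $G_{j-1}$. Update both $P_{\bar w|G_{j-1}}$ and $\mathcal N(m_{j-1},\Sigma_{j-1})$ with its likelihood. By the chain rule, the expected divergence between the two posteriors is at most $\Delta_{j-1}$. The second posterior is Gaussian with covariance $U(\Sigma_{j-1},X_j)$. We alter it in three steps.

- Moving its mean to $\mathbb E[\bar w\mid Z_j]$ cannot increase the divergence.
- Replacing its covariance by $\Sigma_j^+$ matters only if $\|X_j\|>R$. The cost is then at most $\frac12\ln\det(I+\Sigma_{j-1}X_j^TX_j/\sigma^2)\le\|X_j\|_F^2/(2\sigma^2)$.
- Rounding the mean costs at most $1/(N\tau)$.

By (F3),

$$\Delta^+:=\mathbb E\,\mathrm{KL}\big(P_{\bar w|Z_j}\,\|\,\mathcal N(m_j,\Sigma_j^+)\big)\le\Delta_{j-1}+o(1).$$

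*Forgetting.* Put $u=\bar w-m_j$. Let $\nu$ be the mixture of the laws $\mathcal N(0,\Sigma_j^+)$ given $G_j$, let $\varphi=\mathcal N(0,\Sigma_j)$, and write $\ell=\ln(\nu/\varphi)$. Conditioning on $W_j$ does not change $P_{u|Z_j}$, so convexity of the divergence gives

$$\Delta_j=\mathbb E\,\mathrm{KL}(P_{u|G_j}\|\nu)+\mathbb E\,\ell(u)\le\Delta^++\mathbb E\,\ell(u).$$

By (F1), given $(Z_j,W_j)$ we can couple $u$ to $v\sim\mathcal N(0,\Sigma_j^+)$ with $\mathbb E|u-v|^2\le2\Delta^+=o(N)$. Given $G_j$, this $v$ has law $\nu$, so $\mathbb E\,\ell(v)=o(N)$ by Lemma 1. The formula for $\psi_k$ shows that $|\nabla\ell(z)|\le|z|/\tau$. Hence

$$\mathbb E\,\ell(u)\le\mathbb E\,\ell(v)+\tau^{-1}\mathbb E\big[|u-v|\,(|u|+|v|)\big]=o(N).$$

This completes the induction.

Finally, $G_T$ contains $s_P$, so $E_g\ge\sigma^2+\mathbb E\operatorname{tr}\operatorname{Cov}(\bar w\mid G_T)/N$. The square root of the trace of a covariance is the $W_2$ distance to the nearest point mass, and is therefore 1-Lipschitz in $W_2$. By (F1),

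$$\big(\mathbb E\operatorname{tr}\operatorname{Cov}(\bar w\mid G_T)\big)^{1/2}\ge(\mathbb E\operatorname{tr}\Sigma_T)^{1/2}-(2\Delta_T)^{1/2},$$

which proves (7). ∎

**The input-driven chain.** Equations (5)–(7) involve only the laws of the triples $(G_{j-1},X_j,G_j)$, and $X_j$ is independent of $G_{j-1}$. We can reproduce those laws without a teacher. Draw a fresh $X_j$, and then draw $G_j$ from its conditional law given $(G_{j-1},X_j)$. We call this Markov process the *input-driven chain*. In it, (6) bounds the information between $G_j$ and the entire preceding history.

## 3 Students with finite precision

In (2), round to the grid $N^{-2}\mathbb Z^N$ and declare overflow if $|w_t|>N^2$. This takes $O(N\log N)$ bits. The next lemma also allows the gain to be computed from an approximate input.

**Lemma 3.** *Suppose that $(x_t,x_t')$ is a pair of $\mathcal N(0,I/N)$ vectors, independent of $\epsilon_t$ and the past, with*

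$$\mathbb E(x_t-x_t')(x_t-x_t')^T\preceq\rho^2I/N,\qquad\rho\le2.$$

*Let $0\preceq\Gamma_{t-1}\preceq I$ be determined by the past, and define*

$$k_t=\frac{\Gamma_{t-1}x_t'}{\sigma^2+x_t'^T\Gamma_{t-1}x_t'},\qquad u_0=\bar w,\qquad u_t=(I-k_tx_t'^T)u_{t-1}-k_t\epsilon_t .$$

*If $\mathbb E|u_t|^2\le N$ for all $t$, then the student (2) has $E_g\le\sigma^2+\mathbb E|u_P|^2/N+C\rho+o(1)$.*

*Proof.* First ignore overflow, and put $\delta_t=\bar w-w_t-u_t$. Before rounding,

$$\delta_t=\delta_{t-1}-k_t\zeta_t,\qquad\zeta_t=x_t\cdot\delta_{t-1}+(x_t-x_t')\cdot u_{t-1}.$$

We have $|k_t|\le1/(2\sigma)$. Conditionally on the past,

$$\mathbb E\zeta_t^2\le\frac{2(|\delta_{t-1}|^2+\rho^2|u_{t-1}|^2)}N,\qquad\mathbb E(k_t\cdot\delta_{t-1})^2\le\frac{|\delta_{t-1}|^2}{N\sigma^4}.$$

Rounding adds a vector of length at most $N^{-3/2}$. Cauchy–Schwarz therefore gives

$$\mathbb E|\delta_t|^2\le(1+C/N)\,\mathbb E|\delta_{t-1}|^2+C\rho^2+2N^{-2}.$$

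Thus $\mathbb E|\delta_t|^2\le C\rho^2N+o(1)$, which gives the stated error. Also $\mathbb E|w_t|^2\le CN$, so overflow has total probability $O(N^{-2})$. Predicting zero on that event costs $o(1)$. ∎

## 4 Small memories: proof of Theorem 1

### 4.1 The effect of one example

For $0\prec\Gamma\preceq I$, define

$$g=\operatorname{tr}\Gamma/N,\qquad\Gamma^\circ=\Gamma-gI,\qquad\Phi(\Gamma)=\frac{\Gamma^2}{\sigma^2+g}.$$

The map $\Phi$ is $C$-Lipschitz in Frobenius norm, and $\Phi(eI)=f(e)I$. A fresh input $x$ reduces $\Gamma$ by

$$q=\frac{\Gamma xx^T\Gamma}{\sigma^2+x^T\Gamma x}=\frac{\Phi(\Gamma)}N+\xi+r,\qquad\xi=\frac{\Gamma(xx^T-I/N)\Gamma}{\sigma^2+g}. \tag{8}$$

Here $\mathbb E\xi=0$. The remainder $r$ is $\Gamma xx^T\Gamma$ times a scalar of magnitude at most $|x^T\Gamma x-g|/\sigma^4$. Since $\mathbb E(x^T\Gamma x-g)^4\le C/N^2$, Cauchy–Schwarz gives

$$\mathbb E\|r\|_F^2\le C/N,\qquad\|\mathbb Er\|\le CN^{-3/2}. \tag{9}$$

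In particular,

$$\mathbb E\operatorname{tr}q=f(g)+\frac{\|\Gamma^\circ\|_F^2/N}{\sigma^2+g}+O(N^{-1/2}). \tag{10}$$

Comparison with (1) shows that anisotropy is what accelerates learning. Below we write $e_t=e(t/N)$.

### 4.2 Lower bound

Use the input-driven chain with $T$ nearly equal blocks. Set $\Gamma_{t_j}=\Sigma_j$, and put $\Gamma_t=U(\Gamma_{t-1},x_t^T)$ between boundaries. Let $q_t,\xi_t,r_t$ be the terms of (8) for $(\Gamma_{t-1},x_t)$. Define

$$D_t=\Gamma_t-e_tI,\qquad b_t=\mathbb E\|D_t\|_F^2/N,\qquad\Xi_t=\sum_{i\le t}\xi_i .$$

Note that $\|D_t\|\le1$.

By (5) and the Markov property, $\mathbb E[\Sigma_i-\Sigma_i^+\mid G_j]=0$ for all $i\le j$. Telescoping at $t=t_j$, and using (1) and (8), gives

$$D_t=-\mathbb E\Big[\frac1N\sum_{i<t}\big(\Phi(\Gamma_i)-\Phi(e_iI)\big)+\Xi_t\ \Big|\ G_j\Big]+\mathcal R_t, \tag{11}$$

where $\mathbb E\|\mathcal R_t\|_F^2\le C+o(1)$. To check this last bound, split $\sum_i r_i$ into its conditional means and a martingale, and apply (9) to each. The Riemann-sum error in (1) and the events $\|X_i\|>R$ contribute $o(1)$.

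The memory constraint limits how much of $\Xi_t$ survives the conditioning. Fix a symmetric matrix $A$ with $\|A\|\le1$, and take $\theta=\min\{\sigma^2/4,\ \sigma^4/(8\alpha)\}$. A standard Gaussian $z$ satisfies $\ln\mathbb E e^{a(z^2-1)}\le2a^2$ for $|a|\le1/4$. Diagonalizing $\Gamma_{i-1}A\Gamma_{i-1}$ therefore gives

$$\mathbb E\big[e^{\theta N\langle A,\xi_i\rangle}\mid\text{past}\big]\le e^{2\theta^2\|A\|_F^2/\sigma^4}.$$

Iterating over $i\le t$ yields

$$\mathbb E\exp\big(\theta N\langle A,\Xi_t\rangle-\theta N\|A\|_F^2/4\big)\le1.$$

Apply (F2) with $A=-D_t$, which is a function of $G_j$, and use (6):

$$-\mathbb E\langle D_t,\Xi_t\rangle\le Nb_t/4+C\beta N+o(N). \tag{12}$$

Now take the expected inner product of (11) with $D_t$. The Lipschitz bound on $\Phi$, Cauchy–Schwarz and (12) give, at block boundaries,

$$b_t\le C\beta+\frac CN\sum_{i<t}b_i+o(1).$$

Inside block $j$, the matrix $\Gamma_t-\Sigma_{j-1}$ has rank at most $P/T+1$ and norm at most one. Hence $b_t\le2b_{t_{j-1}}+C/T+o(1)$ there. The discrete Gronwall inequality gives

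$$\max_tb_t\le C(\beta+1/T)+o(1). \tag{13}$$

It remains to pass from anisotropy to error. Put $a_t=\mathbb E\operatorname{tr}\Gamma_t/N-e_t$. The conditional expectation (5) preserves the expected trace. Moreover, $\|D_t\|_F^2/N=(g_t-e_t)^2+\|\Gamma_t^\circ\|_F^2/N$. Expanding $f$ to second order in (10) thus gives

$$a_t=\big(1-f'(e_{t-1})/N\big)a_{t-1}+O(b_{t-1}/N)+O(N^{-3/2}).$$

By (13), $|a_P|\le C(\beta+1/T)+o(1)$. Insert this in (7), let $N\to\infty$, and then let $T\to\infty$. This proves $\mathcal E_-(\beta)\ge E_{\rm on}-C\beta$.

### 4.3 A notebook of signs

The notebook stores the sign vectors of the first $n_0=\lfloor\beta N/2\rfloor$ inputs. Let $\mathcal F_t$ denote its contents at time $t$. It determines matrices

$$\Gamma_0=\sigma_w^2I,\qquad\Gamma_t=\mathbb E[U(\Gamma_{t-1},x_t^T)\mid\mathcal F_t].$$

Use the student of Lemma 3 with $x_t'=x_t$. By (3), $\mathbb E[u_tu_t^T\mid\mathcal F_t]=\Gamma_t$. The total storage is below $\beta N^2$ for large $N$.

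Write $\bar g_t=\mathbb E\operatorname{tr}\Gamma_t/N$. Since $\mathbb E\operatorname{tr}q_t\le\bar g_{t-1}/\sigma^2$, we have $\bar g_t\ge c$ for all $t\le P$.

For $t\le n_0$, let $z$ be the sign vector of $x_t$, and abbreviate $\Gamma=\Gamma_{t-1}$. Then

$$\mathbb E[\xi_t\mid\mathcal F_t]=\frac{2}{\pi N}\,\frac{\Gamma(zz^T-I)\Gamma}{\sigma^2+g},$$

$$\mathbb E_z\|\Gamma(zz^T-I)\Gamma\|_F^2=\sum_{i\ne l}\big[(\Gamma^2)_{ii}(\Gamma^2)_{ll}+(\Gamma^2)_{il}^2\big]\ge N^2g^4-N .$$

The trace of $\mathbb E[\xi_t\mid\mathcal F_t]$ is bounded, so removing its isotropic part changes its squared norm by $O(1/N)$. Together with (9) and Jensen's inequality, this shows that the martingale increment $\Gamma_t^\circ-\mathbb E[\Gamma_t^\circ\mid\mathcal F_{t-1}]$ has mean squared Frobenius norm at least $c-CN^{-1/2}$.

For every $t$, (8), (9) and the Lipschitz bound on $\Phi$ give

$$\big\|\mathbb E[\Gamma_t^\circ\mid\mathcal F_{t-1}]\big\|_F\ge(1-C/N)\|\Gamma_{t-1}^\circ\|_F-C/N.$$

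By orthogonality, $V_t=\mathbb E\|\Gamma_t^\circ\|_F^2$ satisfies

$$V_t\ge(1-C/N)V_{t-1}+c\,\mathbf 1\{t\le n_0\}-CN^{-1/2}.$$

Hence $V_t/N\ge c\beta-o(1)$ for $n_0\le t\le P$. Because $\beta\le\alpha$, this covers at least half of the examples.

Finally, $f$ is convex, so (10) gives

$$\bar g_t\le\bar g_{t-1}-\frac{f(\bar g_{t-1})}N-\frac{V_{t-1}}{2N^2}+O(N^{-3/2}).$$

Subtract the corresponding step of (1) and use $0\le f'\le1$. We obtain $\bar g_P\le e(\alpha)-c\beta+o(1)$, and Lemma 3 completes the proof. ∎

## 5 Large memories: proof of Theorem 2

### 5.1 Lower bound

Let $\beta\ge2/\alpha$ and $\alpha'=\alpha-1/\beta$. Apply Proposition 2 with $T=2$ and $t_1=n=\lfloor\alpha'N\rfloor$. Here $\tau$ depends only on $\alpha$ and $\mathcal S$. Put

$$d=\mathbb E\|\Sigma_1^+-\Sigma_1\|_F^2/N .$$

*Forgetting the covariance costs error.* By (7) and (F3), the learner's error is at least $\sigma^2+\mathbb E\operatorname{tr}U(\Sigma_1,X_2)/N-o(1)$. The same expression with $\Sigma_1^+$ in place of $\Sigma_1$ converges to $E_{\rm Bayes}$.

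Let $\bar K$ and $K$ be the gains for $\Sigma_1$ and $\Sigma_1^+$ on the inputs $X_2$. The left side of (3) is affine in $\Sigma$, and $\Sigma_1=\mathbb E[\Sigma_1^+\mid G_1,X_2]$. Therefore

$$E_g-E_{\rm Bayes}\ge\sigma^2\,\mathbb E\|K-\bar K\|_F^2/N-o(1).$$

Direct multiplication verifies the identity

$$(\Sigma_1^+-\Sigma_1)X_2^T=(I+\Sigma_1X_2^TX_2/\sigma^2)\,(K-\bar K)\,(\sigma^2I+X_2\Sigma_1^+X_2^T).$$

The outer factors have norm at most $C$ when $\|X_2\|\le R$. Since $X_2$ is independent of both covariances, the left side has mean squared Frobenius norm $(P-n)d$. Consequently,

$$E_g-E_{\rm Bayes}\ge c\,d/\beta-o(1). \tag{14}$$

*Remembering the covariance costs bits.* Put $H=X_1^TX_1$ and $\hat H=\sigma^2(\Sigma_1^{-1}-I/\sigma_w^2)$. The spectral bounds and (F3) give

$$\mathbb E\|H-\hat H\|_F^2\le CNd+o(1).$$

Let $\mathcal H$ list the entries $H_{il}$ with $i\le r_l:=\min(l-1,n)$. It has $n_*=\kappa(\alpha')N^2+O(N)$ entries.

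Given the first $l-1$ columns of $X_1$, the listed entries in column $l$ are Gaussian. Their covariance is $B_{r_l}/N$, where $B_r$ is the Gram matrix of the first $r$ columns. Gram–Schmidt expresses $\det B_r$ as a product of variables $\chi^2_{n-i+1}/N$, for $i\le r$. Since $\mathbb E\ln\chi_m^2\ge\ln m-C$, we have

$$\mathbb E\ln\det B_r\ge\ln(r!/N^r)-Cr\ge-CN.$$

The chain rule for differential entropy gives

$$h(\mathcal H)\ge\frac{n_*}2\ln\frac{2\pi e}N-CN^2 .$$

On the other hand, $\hat H$ is a function of $G_1$, so the Gaussian maximum-entropy bound gives

$$h(\mathcal H\mid G_1)\le\frac{n_*}2\ln\Big(\frac{2\pi e}{n_*}\,\mathbb E\|H-\hat H\|_F^2\Big).$$

The difference of these entropies is bounded by (6). It follows that $d\ge c\,2^{-2\beta/\kappa(\alpha')}-o(1)$.

Finally, $\kappa(\alpha')\ge\max\{\kappa(\alpha)-1/\beta,\ \kappa(\alpha/2)\}$, so $\beta/\kappa(\alpha')\le\beta/\kappa(\alpha)+C$. Substitution in (14) proves the lower bound.

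### 5.2 Upper bound

The learner stores $X^TY$ on the grid $N^{-2}\mathbb Z^N$, within a ball of radius $N^2$. It also stores a matrix $L$ such that $L^TL$ approximates $X^TX$ for the inputs seen so far.

Each new input is appended to $L$ as a row. After every $\lceil N/\beta\rceil$ examples, $L$ is replaced by the upper-trapezoidal factor of its QR decomposition, which has at most $N$ rows. Whenever a free entry is written, it is quantized with step $\rho/\sqrt N$ using subtractive dither from the seed. The quantization errors are then independent, centered and uniform [21].

By (F3) and Gaussian tail bounds, the following hold except on an exponentially unlikely event: $\|X\|\le R$, $|Y|\le N$, and every batch or triangularization adds an error matrix of norm at most $C\rho$.

Orthogonal transformations preserve $L^TL$. As long as $\|L^TL-X^TX\|\le1$, we have $\|L\|\le C$, and each batch adds at most $C\rho$ to this discrepancy. There are at most $\alpha\beta+1$ batches. If $\beta\rho$ is sufficiently small, induction gives

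$$\|L^TL-X^TX\|\le C\beta\rho$$

throughout.

The matrix $L$ has at most $n^*=(\kappa(\alpha)+1/\beta)N^2+O(N)$ free entries. The integers that encode them form a vector of length at most $CN/\rho$. A volume estimate bounds the number of such vectors by $(C/\rho)^{n^*}$. Choose $\rho$ so that

$$(\kappa(\alpha)+1/\beta)\log_2(C/\rho)=\beta-1.$$

The learner then fits its budget for large $N$, and $\rho\le C\,2^{-\beta/\kappa(\alpha)}$. In particular, $\beta\rho$ is sufficiently small once $\beta\ge\beta_0$.

The output is $\hat w=(L^TL+\mathcal S^{-1}I)^{-1}X^TY$, computed from the stored quantities, or zero after an overflow. The posterior mean is $w_*=(X^TX+\mathcal S^{-1}I)^{-1}X^TY$. Outside the exceptional event, the resolvent identity gives

$$|\hat w-w_*|\le C\beta\rho\,|w_*|+o(1).$$

That event contributes $o(1)$, because $|\hat w|\le\mathcal SN^2$ always. The excess over the Bayes error is $\mathbb E|\hat w-w_*|^2/N\le C\beta^2\rho^2+o(1)$. ∎

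### 5.3 Comparison with early stopping

Measure replay time $t$ in units of the learning time constant. By Supplementary Eq. 91 of [2], replay with perfect recall has excess error

$$\sigma_w^2\int_{\lambda>0}\rho^{\rm MP}(\lambda)\,\frac{\big(1-(1+\mathcal S\lambda)e^{-\lambda t}\big)^2}{\mathcal S\lambda(1+\mathcal S\lambda)}\,d\lambda .$$

For each $t\in[0,\infty]$, the numerator vanishes at no more than one positive $\lambda$. The integral is therefore positive. It is lower semicontinuous in $t$ by Fatou's lemma, so its infimum is positive too. Theorem 2 gives a smaller excess error for all sufficiently large $\beta$.

## 6 Complementary learners: proof of Theorem 3

Fix the given learner's seed at a value for which its error is at most $E_g+1/N$. We build a notebook that simulates its input-driven chain.

*Buffering a block.* Divide the real line into $Q$ intervals of equal probability under $\mathcal N(0,1/N)$. The notebook records the interval containing each coordinate of each input in the current block. Using the seed, it resamples every coordinate from the Gaussian law restricted to the recorded interval. This produces vectors $x_t'\sim\mathcal N(0,I/N)$ that it can reconstruct from its record. They satisfy the hypothesis of Lemma 3 with some $\rho_Q$, and $\rho_Q\to0$ as $Q\to\infty$.

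Choose $T$ nearly equal blocks, with $\alpha\log_2Q/T<(\beta'-\beta)/2$. The buffer then takes at most $(\beta'-\beta)N^2/2+O(N)$ bits.

*Storing the chain.* At the end of block $j$, the notebook draws $G_j=(s_{t_j},m_j,W_j)$ from the chain's transition law given $(G_{j-1},X_j')$. It then discards $G_{j-1}$ and the buffer. The first component takes $\beta N^2$ bits. The second takes $O(N\log N)$ bits unless $|m_j|>N^2$, which has probability $O(N^{-3})$.

To store $W_j$, use rejection sampling from a list of standard Gaussian proposals in the seed, as in [22]. The density ratio is at most $\tau^{-kN/2}$. The accepted index therefore exceeds $N\tau^{-kN/2}$ with probability at most $e^{-N}$, and otherwise takes $O(N^{3/2})$ bits.

Either failure is declared an overflow, at a cost of $o(1)$ in error. Including the student, the total storage is below $\beta'N^2$ for large $N$. The notebook never uses a true output.

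*Guiding the student.* Set $\Gamma_{t_j}=\Sigma_j$, update $\Gamma_t=U(\Gamma_{t-1},x_t'^T)$ within blocks, and use the gains of Lemma 3. Suppose that $\mathbb E[u_{t_{j-1}}u_{t_{j-1}}^T\mid G_{j-1}]\preceq\Sigma_{j-1}$, as holds for $j=1$. Repeated use of (3) gives

$$\mathbb E[u_{t_j}u_{t_j}^T\mid G_{j-1},X_j']\preceq U(\Sigma_{j-1},X_j')\preceq\Sigma_j^+ ,$$

with the analogous bound by $\Gamma_t\preceq I$ at intermediate times. Given $(G_{j-1},X_j')$, the new state $G_j$ is independent of $u_{t_j}$. Averaging and applying (5) gives $\mathbb E[u_{t_j}u_{t_j}^T\mid G_j]\preceq\Sigma_j$, which closes the induction.

Lemma 3 and (7) now yield

$$E_g'\le\sigma^2+\mathbb E\operatorname{tr}\Sigma_T/N+C\rho_Q+o(1)\le E_g+C\rho_Q+o(1).$$

This holds for each fixed $Q$. Letting $Q$ grow sufficiently slowly with $N$ proves the theorem. ∎
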